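# Forecast Combination without Long Track Records: Minimax Rates under Latent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well $N$ forecasters from a fixed, known number $K$ of latent groups can be combined when each has made only $L$ earlier forecasts. The combiner also sees $T$ earlier survey waves, whose respondents may all have left. The group shares and the noise distribution are unknown but stable across waves, and the noise is independent of group membership. The group signals are bounded, have bounded conditional densities, and enter the outcome linearly. When different sets of groups have different total shares, the minimax excess mean squared forecast error is $T^{-1}+N^{-\min\{1,(L+3)/6\}}$. When only the individual shares must differ and $K\ge3$, it is $T^{-1}+N^{-\min\{1,(L+1)/4\}}$. These rates are exact up to constants for $L\ge4$, and up to a power of $\log N$ for $L\le3$. Thus anonymous forecasts can be combined consistently. Up to logarithms, three earlier forecasts per person are necessary and sufficient to match the rate of an oracle who knows every membership, whatever the value of $K$. The proof rests on an average-case stability inequality for the moment problem.

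## 1 Introduction

The combination weights of Bates and Granger (1969) are computed from the variance-covariance matrix of past forecast errors. To estimate that matrix, one needs a long history for the same forecasters who are reporting today.

Shi, Su and Xie (2025), henceforth SSX, show that the number of forecasters $N$ may far exceed the length of this history if the forecasters belong to a few latent groups. Their $\ell_2$-relaxation approaches the risk of an oracle who knows the groups, without trying to classify anyone. The common history must still grow without bound, and surveys seldom supply one. In their inflation application, SSX keep 30 of 119 respondents and interpolate the remaining gaps.

This paper determines how much individual history is needed. Each current forecaster has a *track record* of $L$ earlier forecasts, where $L$ is fixed and may be zero. Memberships then cannot in general be estimated consistently. The combiner also has $T$ earlier waves of the survey, drawn from the same population but possibly answered by other people.

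Under the assumptions summarized in the abstract, the minimax excess mean squared forecast error (MSFE) is $T^{-1}$ plus the following term, up to logarithms when $L\le3$.

| Track record $L$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| All sets of groups have different total shares | $N^{-1/2}$ | $N^{-2/3}$ | $N^{-5/6}$ | $N^{-1}$ |
| Individual shares differ, $K\ge3$ | $N^{-1/4}$ | $N^{-1/2}$ | $N^{-3/4}$ | $N^{-1}$ |

The first row applies to almost every vector of shares. An oracle who is told all memberships cannot improve on $T^{-1}+N^{-1}$. A single rule attains both rows without knowing the shares, the noise distribution or the optimal weights. By contrast, no rule confined to the current panel's own history is uniformly consistent.

The rule reads the $K$ group signals from the cross-sectional moments of the forecasts, and it recognizes each group by its size. This works well except in periods when some groups nearly agree. The difficulty is to bound the contribution of those periods to the MSFE. A near agreement among many groups is rare, but it makes the moments very poorly conditioned. We show that such events never lower the exponents obtained from two groups (first row) or three groups (second row).

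**Literature Review.** Shi and Wang (2025) and Liao, Shi and Zheng (2025) extend the relaxation of SSX to factor regressions and synthetic control. Both need a growing common history, as do the classification methods of Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016). Entry and exit of forecasters is studied by Capistrán and Timmermann (2009) and, for density forecasts, by Johnson et al. (2026). Lei and Ross (2023) treat short factor panels whose cohorts overlap. Our main results need no overlap. In this they resemble the pseudo-panels of Deaton (1985), except that our groups are unobserved.

The closest mathematical work concerns finite mixtures. A fixed mixture with distinct components can be estimated at rate $N^{-1/2}$, while the minimax Wasserstein rate for $K$ components is $N^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Neither rate determines an MSFE, which averages over a new mixture in every period. The squared worst-case rate $N^{-1/(2K-1)}$ deteriorates with $K$, whereas our exponents do not depend on $K$.

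Several ingredients are borrowed. The fitting step is a version of the denoised method of moments of Wu and Yang (2020), and the median criterion follows Rousseeuw (1984). The scale $N^{-1/6}$ at which two unequal components are confused is known (Ho et al., 2022). Lemma 1 is a perturbation bound for the classical link between moments and eigenvalues (Golub and Welsch, 1969). Bounded variation of semialgebraic functions is a standard tool (Yomdin and Comte, 2004). To our knowledge, the average-case inequality in Theorem 1, the identification argument in Lemma 5 and the resulting minimax rates are new.

**Organization.** Section 2 sets up the model and the rule. Section 3 states the results and Section 4 concludes. Appendix A contains the proofs.

**Notation.** Let $[K]:=\{1,\dots,K\}$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{Leb}$ is Lebesgue measure. Multi-indices are written $\alpha,\beta$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $K$, $L$ and the numbers $B\ge1$ and $\gamma>0$ in the assumptions.

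## 2 Formulation

### 2.1 Surveys with Short Track Records

There are $K\ge2$ groups. In period $t$ the members of group $k$ share a signal $\mu_{kt}$. With $\mu_t=(\mu_{1t},\dots,\mu_{Kt})'$, the outcome is

$$
y_{t+1}=w'\mu_t+\varepsilon_{t+1},\qquad w\in\mathcal W:=\{w\in\mathbb R^K:\ w'\mathbf 1_K=1,\ \|w\|_1\le B\}. \tag{2.1}
$$

The shock is unpredictable, so $w$ is the optimal weight on the group signals.

Put $d:=L+1$. Wave $s\in[T+1]$ covers periods $(s-1)d+1,\dots,sd$. Collect the signals of group $k$ in that wave in $a_{sk}\in\mathbb R^d$, and write $a_s=(a_{s1},\dots,a_{sK})$. Each of the wave's $N$ respondents reports in all $d$ periods:

$$
f_{is}=a_{s,g_{is}}+u_{is}\in\mathbb R^d,\qquad i\in[N]. \tag{2.2}
$$

The membership $g_{is}$ and the noise $u_{is}$ are unobserved. When $L=0$, the data are anonymous cross sections.

The current period is $n:=(T+1)d$. A *rule* $\widehat y$ is any measurable function of the forecasts and of $y_2,\dots,y_n$. Its *regret*, or excess MSFE, is

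$$
\mathcal R(\widehat y):=E(\widehat y-w'\mu_n)^2=E(y_{n+1}-\widehat y)^2-E\varepsilon_{n+1}^2 .
$$

### 2.2 Moment Relaxation

Let $r_1\le\dots\le r_K$ be the population shares of the groups, and let $\sigma_\alpha:=E[u_{is}^\alpha]$. For a configuration $a\in\mathcal A:=([-1,1]^d)^K$ and $\theta=(r,\sigma)$, define

$$
m_\alpha(a;r):=\sum_{k}r_ka_k^\alpha,\qquad 
M_\alpha(a;\theta):=\sum_{\beta\le\alpha}\binom{\alpha}{\beta}m_\beta(a;r)\,\sigma_{\alpha-\beta}.
$$

The cross-sectional moment $\widehat M_{s\alpha}:=N^{-1}\sum_if_{is}^\alpha$ estimates $M_\alpha(a_s;\theta)$.

For such arrays, $\|\cdot\|_\infty$ is the maximum over $|\alpha|\le2K+1$, and $\|\cdot\|_*$ is the maximum over $|\alpha|\le2K-1$. Applied to $\theta$, both maxima also include the shares. The parameter set $\Theta$ consists of all ordered probability vectors $r$ and all arrays $(\sigma_\alpha)_{|\alpha|\le 2K+1}$ with $\sigma_0=1$, zero entries of order one, and $\|\sigma\|_\infty\le B$.

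**Step 1 (shares and noise).** Find the smallest $\tau\ge0$, and an accompanying $\widehat\theta\in\Theta$, such that the relaxed moment condition

$$
\min_{b\in\mathcal A}\|\widehat M_s-M(b;\widehat\theta)\|_\infty\le\tau \tag{2.3}
$$

holds for at least half of the waves $s\in[T]$.

**Step 2 (signals).** For each $s\in[T+1]$, let $\widehat a_s$ minimize $\|\widehat M_s-M(b;\widehat\theta)\|_*$ over $b\in\mathcal A$. Let $\widehat\mu_{sd}\in\mathbb R^K$ contain its entries for the last period of the wave.

**Step 3 (weights).** With $\kappa(a):=\min_{j\ne k}\|a_j-a_k\|^{2K-1}$, set

$$
\widehat w\in\arg\min_{\tilde w\in\mathcal W}\sum_{s=1}^T\kappa(\widehat a_s)^2\,(y_{sd+1}-\tilde w'\widehat\mu_{sd})^2,
\qquad \widehat y^{\mathrm{MR}}:=\widehat w'\widehat\mu_n .
$$

Ties between minimizers are broken lexicographically. The factor $\kappa$ discounts waves in which two groups nearly agree. The amount of relaxation is chosen by the data. The rule is nonlinear in the current forecasts.

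## 3 Theoretical Analysis

### 3.1 Latent Group Structures

**Assumption 1.** Within each wave, the pairs $(g_{is},u_{is})$ are i.i.d. across $i$, with $P(g_{is}=k)=r_k\ge\gamma$. The noise is independent of the membership, $E[u_{is}]=0$ and $E\|u_{is}\|^{4K+2}\le B$. The shares and the noise distribution are the same in all waves. The array of all pairs is independent of the signals and outcomes.

Dependence between waves is unrestricted, so the panel may be fixed, rotating or entirely replaced. The $d$ coordinates of $u_{is}$ may also be dependent, as happens with personal biases or personal noise levels.

**Assumption 2.** Let $\mathcal F_t$ be generated by $(\mu_j,y_{j+1})_{j\le t}$. Given $\mathcal F_{t-1}$, the vector $\mu_t$ has a density on $[-1,1]^K$ bounded by $B$. Moreover, $E[\varepsilon_{t+1}\mid\mathcal F_{t-1},\mu_t]=0$ and $E[\varepsilon_{t+1}^2\mid\mathcal F_{t-1},\mu_t]\le B$.

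The signals need not be stationary, and they may react to past outcomes. The density condition plays the role of the positive definite core matrix in SSX.

**Assumption 3.** One of the following holds.

(a) $|r_j-r_k|\ge\gamma$ for all $j\ne k$.

(b) $\big|\sum_{k\in S}r_k-\sum_{k\in \tilde S}r_k\big|\ge\gamma$ for all distinct $S,\tilde S\subset[K]$.

Part (b) implies part (a). Almost every share vector satisfies (b) for some $\gamma>0$.

**Example 1.** In the grouped factor model of SSX, $\mu_{kt}=\lambda_k'\eta_t$. After rescaling, the density condition holds if the $\lambda_k$ are linearly independent and the factors are bounded with bounded conditional density. Equation (2.1) says that the loading of the outcome is $\sum_kw_k\lambda_k$.

**Example 2.** Let $K=2$, $L=0$ and $\Delta=\mu_{1n}-\mu_{2n}$. The target is $r'\mu_n+(w_1-r_1)\Delta$, and the simple average estimates the first term. Net of noise, the cross-sectional variance is $r_1r_2\Delta^2$ and the third central moment is $r_1r_2(r_2-r_1)\Delta^3$. Disagreement therefore gives the size of the correction to the simple average, and skewness gives its sign.

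Heuristically, the sign is lost when $|\Delta|\lesssim N^{-1/6}$. With $d$ linked forecasts, the groups must be this close in all $d$ periods. That event has probability of order $N^{-d/6}$ and costs $N^{-1/3}$, which suggests the regret $N^{-(d+2)/6}$.

**Example 3.** Suppose $r_1+r_2=r_3$. When groups 1 and 2 agree to within $N^{-1/4}$, their union can be mistaken for group 3. The resulting error has constant size, which suggests the regret $N^{-d/4}$.

### 3.2 Minimax Theory

Define

$$
\rho_1:=\min\Big\{1,\frac{L+1}4\Big\},\qquad \rho_2:=\min\Big\{1,\frac{L+3}6\Big\},\qquad 
\ell(x):=\begin{cases}(1+\log x)^K,&L\le3,\\ 1,&L\ge4.\end{cases}
$$

Write $\rho=\rho_1$ under Assumption 3(a) and $\rho=\rho_2$ under Assumption 3(b).

The largest error compatible with a moment error of size $\tau$ is

$$
\omega(a,\tau):=\max\Big\{\max_k\|a_k-b_k\|:\ b\in\mathcal A,\ \|m(a;r)-m(b;r)\|_*\le\tau\Big\}.
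$$

The first theorem bounds this error on average over configurations.

**Theorem 1 (Stability on average).** If $\min_kr_k\ge\gamma$ and Assumption 3 holds, then for $0<\tau\le1$,

$$
\int_{\mathcal A}\omega(a,\tau)^2\,da\le C\,\tau^{2\rho}\,\ell(1/\tau).
$$

The moment error may be chosen adversarially for each $a$. We can therefore absorb into $\tau$ both the sampling error and the error from Step 1.

**Theorem 2 (Upper bound).** Under Assumptions 1–3, for all $N,T\ge1$,

$$
\mathcal R(\widehat y^{\mathrm{MR}})\le C\left(T^{-1}+N^{-\rho}\,\ell(N)\right).
$$

For the converse we use the *replacement design*. Every wave has new, independently drawn respondents with $u_{is}\sim\mathcal N(0,I_d)$. The $\mu_t$ are i.i.d. uniform on $[-1,1]^K$, and the shocks are i.i.d. $\mathcal N(0,1)$ and independent of everything else.

**Theorem 3 (Lower bounds).** Consider the replacement design with $\min_kr_k\ge\gamma$. In (a)–(c) the rule may use the true $(r,w)$, the constant may depend on $(r,w)$, and $j,k,l$ denote distinct groups.

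(a) If $w\ne r$, every rule has regret at least $cN^{-\rho_2}$.

(b) If $r_j+r_k=r_l$ and $w_j+w_k\ne w_l$, every rule has regret at least $cN^{-\rho_1}$.

(c) If $r_j=r_k$ and $w_j\ne w_k$, every rule has regret at least $c$.

(d) Even if $r$ and all memberships are revealed, every rule has $\sup_{w\in\mathcal W}\mathcal R\ge c(T^{-1}+N^{-1})$. A rule that ignores the earlier waves has $\sup_{w\in\mathcal W}\mathcal R\ge c$.

Part (a) applies to every $w$ except the one for which the simple average has the right target. The last claim of (d) covers $\ell_2$-relaxation, ridge and the classical weights when they are fitted to the current panel's record.

**Corollary 1.** Let $\gamma\le2^{-K}$, and let $B$ be large enough to admit the replacement design. Take the supremum below over all models satisfying Assumptions 1, 2 and 3(b). Then

$$
c\left(T^{-1}+N^{-\rho_2}\right)\le\inf_{\widehat y}\sup\mathcal R(\widehat y)\le C\left(T^{-1}+N^{-\rho_2}\ell(N)\right).
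$$

For $K\ge3$, the same holds with Assumption 3(a) and $\rho_1$.

**Remark 1.** The slow rates for $L\le2$ come from rare periods. Lemma 2 and the proof of Theorem 2 give $(\widehat y^{\mathrm{MR}}-w'\mu_n)^2=O_p(T^{-1}+N^{-1})$ for every $L\ge0$. An analysis in probability would therefore miss the effect of the track record on the MSFE.

Theorem 3(c) shows that groups of equal size cannot be told apart when waves are disjoint. A fixed amount of overlap removes this obstacle, again for every $K$.

**Theorem 4 (Arbitrary shares).** Suppose Assumptions 1 and 2 hold, $E\|u_{is}\|^{8K+4}\le B$, and $d\ge26$ is even. Suppose that for each $s\in[T]$ an additional wave, subject to the same conditions, covers the second half of wave $s$ and the first half of wave $s+1$. Then a chained version of $\widehat y^{\mathrm{MR}}$ has regret at most $C(T^{-1}+N^{-1})$, without Assumption 3.

We have not tried to minimize the number 26.

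**Remark 2.** The main step behind the exponent $\rho_2$ is as follows. Let $d=1$, and let $b$ match the moments of $a$ to within $\tau$. The classical argument integrates the polynomial $\prod_j(v-b_j)^2$ and obtains $\prod_j|a_l-b_j|\le C\sqrt\tau$. We instead move $a_l$, follow the worst competitor $b$, and differentiate the moment errors. Those errors have total variation $O(\tau)$, and a suitable linear combination of their derivatives eliminates the motion of $b$. This gives $\int\prod_j|a_l-b_j|\,da_l\le C\tau$ (Lemma 4). A contour integral then converts the product into a bound on the distance between $a$ and $b$ (Lemma 3). The same differentiation identifies the noise moments (Lemma 5).

## 4 Conclusion

With stable latent groups of different sizes, the history of a survey can replace the histories of its respondents. Anonymous forecasts suffice for consistency. Three earlier forecasts per person give the oracle rate up to logarithms, and four give it up to a constant.

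The results have limits. The number of groups is fixed and known, and the constants may grow quickly with it. The noise distribution cannot vary across groups. Steps 1 and 2 are nonconvex searches of fixed dimension, and we have not studied their numerical performance. We do not know which logarithmic factors are necessary for $L\le3$. Finally, the lower bounds use complete replacement of the panel, so staggered entry may permit better exponents for $L=1,2$.

## A Technical Appendix

**Additional Notation.** Put $I:=[-\sqrt d,\sqrt d]$ and $R_z(v):=\prod_{k}(v-z_k)$. For a configuration $a$ of $K$ points, define

$$
\operatorname{sep}(a):=\min_{j\ne k}\|a_j-a_k\|,\qquad 
\Pi(a):=\min_k\prod_{j\ne k}\|a_j-a_k\|,\qquad 
V(a):=\min_{\mathcal T}\prod_{\{j,k\}\in\mathcal T}\|a_j-a_k\|,
$$

where $\mathcal T$ ranges over spanning trees on $[K]$. Stars are spanning trees, so $\operatorname{sep}^{K-1}\le V\le\Pi\le C\operatorname{sep}$. For $x>0$,

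$$
\operatorname{Leb}\{a\in\mathcal A:V(a)\le x\}\le Cx^d\big(1+\log_+(1/x)\big)^{K-2}. \tag{A.1}
$$

To see this, fix a tree and use one vertex and the $K-1$ edge vectors as coordinates. If an edge vector is uniform on a ball, the $d$th power of its length is uniform on an interval. The distribution of a product of $K-1$ independent uniform variables then gives (A.1).

We reduce to one dimension by projection. Fix a set $\mathcal D$ of $\binom{2K}{2}(d-1)+d$ unit vectors, any $d$ of which are linearly independent. For small $c$ and any $x\in\mathbb R^d$, at most $d-1$ of them satisfy $|\nu'x|<c\|x\|$. Hence, for any $a,b\in\mathcal A$, at least $d$ vectors $\nu\in\mathcal D$ preserve all distances among the $2K$ points up to the factor $c$. We call these directions *faithful*.

Write $\nu'a:=(\nu'a_k)_k\in I^K$. Projection increases moment errors by at most a constant factor.

### A.1 Deterministic Properties of Moments

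**Lemma 1.** Let $x,z\in I^K$ with $\Pi(x)>0$, and let $r,\tilde r$ be probability vectors with $\min_kr_k\ge\gamma$. Suppose $|\sum_kr_kx_k^p-\sum_k\tilde r_kz_k^p|\le\tau$ for $p\le2K-1$. Put $\delta:=\tau/\Pi(x)^2$. Then there is a permutation $\varsigma$ such that, for all $k$,

$$
|x_k-z_{\varsigma(k)}|\le C\delta,\qquad |r_k-\tilde r_{\varsigma(k)}|\le \frac{C\delta}{\min_{j\ne k}|x_j-x_k|}.
$$

**Proof.** Both claims are trivial unless $\delta$ is small. Let $p_k$ be the Lagrange polynomials for the nodes $x$. Their coefficients are $O(1/\Pi(x))$. Define $P_{jk}:=\sqrt{\tilde r_j/r_k}\,p_k(z_j)$, $X:=\operatorname{diag}(x)$ and $Z:=\operatorname{diag}(z)$. Applying the moment condition to $p_kp_l$ and $vp_kp_l$, and using $\sum_kp_k=1$, gives

$$
P'P=I_K+O(\delta),\qquad P'ZP=X+O(\delta),\qquad P\sqrt r=\sqrt{\tilde r}.
$$

The orthogonal polar factor $Q$ of $P$ satisfies $Q=P+O(\delta)$. Therefore $ZQ-QX=O(\delta)$ and $Q\sqrt r=\sqrt{\tilde r}+O(\delta)$. Weyl's inequality gives the first claim.

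Let $g:=\min_{j\ne k}|x_j-x_k|$ and $i:=\varsigma(k)$. We may assume that $\delta/g$ is small. Since $(z_i-x_l)Q_{il}=O(\delta)$, we have $Q_{il}=O(\delta/g)$ for $l\ne k$, and so $|Q_{ik}|=1-O(\delta/g)$. Thus $\sqrt{\tilde r_i}=\pm\sqrt{r_k}+O(\delta/g)$. Squaring gives the second claim. ∎

**Lemma 2.** Suppose $\min_kr_k\ge\gamma$ and Assumption 3(a) holds. If $a,b\in\mathcal A$ and $\|m(a;r)-m(b;r)\|_*\le\tau$, then

$$
V(a)^2\max_k\|a_k-b_k\|\le C\tau .
$$

**Proof.** Assume $V(a)>0$. Project in a faithful direction to obtain $x$ and $z$. Let $h:=|x_k-z_k|$ be the largest displacement. It suffices to show $hV(x)^2\le C\tau$. Take $\delta$ and $\varsigma$ from Lemma 1, and let $C_1$ be a large constant. If $h\le C_1\delta$, the claim follows from $V\le\Pi$.

Otherwise $\varsigma(k)\ne k$, and $l:=\varsigma^{-1}(k)$ satisfies $|x_l-x_k|\ge h/2$. Both $k$ and $l$ are matched to labels whose shares differ from their own by at least $\gamma$. By Lemma 1, each of $x_k$ and $x_l$ has another point of $x$ within distance $C\delta$.

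Let $k_0$ attain the minimum in $\Pi(x)$. For some $j\in\{k,l\}$ we have $|x_j-x_{k_0}|\ge h/4$. In the star centered at $k_0$, replace the edge $\{k_0,j\}$ by the edge from $j$ to its close neighbor. The result is a spanning tree, so $V(x)\le C\Pi(x)\delta/h$. Hence $hV(x)^2\le C\Pi(x)^2\delta^2/h\le C\tau$. ∎

**Lemma 3.** Suppose Assumption 3(b) holds. Let $x,z\in I^K$ satisfy $|\sum_jr_j(x_j^p-z_j^p)|\le\tau$ for $p\le K-1$. Suppose $\max_j|x_j-z_j|\le h$ and $|x_k-z_k|\ge c_0h>0$. Then, with $C$ depending also on $c_0$,

$$
A:=\prod_{j=1}^K\big(h+|x_k-x_j|\big)\le C\Big(\tau h+\max_l|R_z(x_l)|\Big).
$$

**Proof.** The distances from $x_k$ to the $2K$ points cut $(0,c_0h)$ into at most $2K+1$ intervals. Let $\Gamma\subset\mathbb C$ be the circle around $x_k$ whose radius is the midpoint of the longest one.

All $2K$ points are at distance at least $ch$ from $\Gamma$. For $\zeta\in\Gamma$ we also have $|\zeta-z_j|\ge|x_k-x_j|-2h$. Together these bounds give $|R_z(\zeta)|\ge cA$ on $\Gamma$. For $v\notin\Gamma$, put

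$$
P(v):=\frac1{2\pi \mathrm i}\oint_\Gamma\frac{R_z(\zeta)-R_z(v)}{(\zeta-v)R_z(\zeta)}\,d\zeta
=1\{v\text{ inside }\Gamma\}-\frac{R_z(v)}{2\pi \mathrm i}\oint_\Gamma\frac{d\zeta}{(\zeta-v)R_z(\zeta)} .
$$

By the first expression, $P$ is a polynomial of degree at most $K-1$ with coefficients $O(h/A)$. Thus

$$
\Big|\sum_jr_j\big(P(x_j)-P(z_j)\big)\Big|\le C\tau h/A .
$$

By the second expression, $P$ equals the indicator at each $z_j$, and differs from it by $O(|R_z(x_j)|/A)$ at $x_j$.

The sets $\{j:x_j\text{ inside }\Gamma\}$ and $\{j:z_j\text{ inside }\Gamma\}$ differ, because only the first contains $k$. Assumption 3(b) therefore gives $\gamma\le C(\tau h+\max_l|R_z(x_l)|)/A$. ∎

### A.2 Stability on Average

We use the following consequence of the monotonicity and uniform finiteness theorems (van den Dries, 1998, Chapters 3 and 7). Consider a family of real functions on subsets of $\mathbb R$ whose graphs are the fibers of one semialgebraic set. Then each domain is a union of a uniformly bounded number of points and open intervals, on each of which the function is $C^1$ and monotone.

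Let $D\ge K+1$, and let $\Lambda$ be a linear functional on polynomials in $v$ of degree at most $D$. For probability vectors $r,\tilde r$, define

$$
E_p(x,z):=\sum_kr_k\Lambda[(x_k+v)^p]-\sum_k\tilde r_kz_k^p,\qquad 
\mathcal Z(x):=\Big\{z\in I^K:\max_{1\le p\le D}|E_p(x,z)|\le\tau\Big\}.
$$

Let $\mathcal X:=\{x\in I^K:\mathcal Z(x)\ne\emptyset\}$. Fix $j\in[K]$, and for $x\in\mathcal X$ let $z(x)$ be the lexicographically first maximizer of $|R_z(x_j)|$ over $\mathcal Z(x)$.

**Lemma 4.** For every $l\in[K]$, every $0\le p\le D-K-1$, and all values of the coordinates other than $x_l$,

$$
\int1\{x\in\mathcal X\}\;r_l\,\big|\Lambda[v^pR_{z(x)}(x_l+v)]\big|\,dx_l\le C\tau ,
$$

where $C$ depends only on $K$, $D$ and $I$.

**Proof.** By the Tarski–Seidenberg theorem, $z(x)$ is semialgebraic jointly in $(x,r,\tilde r,\Lambda,\tau)$. Apart from finitely many points, the domain of integration thus splits into at most $C$ intervals on which $z(x)$ is $C^1$ in $x_l$ and each $E_q(x,z(x))$ is monotone. Since $|E_q|\le\tau$,

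$$
\int 1\{x\in\mathcal X\}\,|\dot E_q|\,dx_l\le C\tau,\qquad 1\le q\le D, \tag{A.2}
$$

where the dot is the total derivative in $x_l$. At a point in one of these intervals,

$$
\frac{\dot E_{q+1}}{q+1}=r_l\Lambda[(x_l+v)^q]-\sum_k\tilde r_kz_k^q\dot z_k .
$$

At that point, expand $(v-x_l)^pR_z(v)=\sum_{q\le D-1}c_qv^q$. The coefficients are bounded, and the polynomial vanishes at every $z_k$. Multiplying the last display by $c_q$ and summing therefore removes all the $\dot z_k$:

$$
\sum_q\frac{c_q\dot E_{q+1}}{q+1}=r_l\Lambda[v^pR_z(x_l+v)] .
$$

The claim follows from (A.2). ∎

**Proof of Theorem 1.** For $h\in\{2\tau,4\tau,\dots\}$, let $\mathcal E_h:=\{a:h/2<\omega(a,\tau)\le h\}$. This set is empty when $h\ge4\sqrt d$, so only $O(\log(e/\tau))$ values of $h$ matter. We have

$$
\int_{\mathcal A}\omega^2\,da\le C\tau^2+\sum_hh^2\operatorname{Leb}(\mathcal E_h). \tag{A.3}
$$

Lemma 2 and (A.1) give

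$$
\operatorname{Leb}(\mathcal E_h)\le C(\tau/h)^{d/2}\log^{K-2}(eh/\tau). \tag{A.4}
$$

If $d\ge5$, the sum in (A.3) is at most $C\tau^2\sum_{i\ge1}2^{-i/2}i^{K-2}\le C\tau^2$. If $d\le4$, each term is at most $C\tau^{d/2}\log^{K-2}(e/\tau)$. This proves the theorem under Assumption 3(a), and under 3(b) when $d\ge5$.

Now let Assumption 3(b) hold and $d\le4$. We claim that

$$
\operatorname{Leb}(\mathcal E_h)\le C(\tau/h^2)^d\log^{K-1}(e/\tau). \tag{A.5}
$$

Use Lemma 4 with $\Lambda[P]=P(0)$, $\tilde r=r$, $D=K+1\le 2K-1$, $j=l$, and the tolerance $C\tau$ that results from projection. Here $\mathcal X=I^K$. Define

$$
G(x):=\sum_l\max_{z\in\mathcal Z(x)}|R_z(x_l)|
$$

on $I^K$, and $G:=0$ elsewhere. The $l$th summand has integral at most $C\tau$ along every line parallel to the $l$th axis. Since $h\le C$, the average of $\tau h+G$ over any axis-parallel cube of side $\sqrt d\,h$ is at most $C\tau/h$.

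Let $A_k(a):=\prod_{j=1}^K(h+\|a_k-a_j\|)$. For $a\in\mathcal E_h$, choose $b$ and $k$ attaining $\omega(a,\tau)$, and choose $d$ faithful directions $\nu_1,\dots,\nu_d$. Lemma 3 gives

$$
\tau h+G(\nu_i'a)\ge cA_k(a),\qquad i=1,\dots,d. \tag{A.6}
$$

There are boundedly many choices of $(k,\nu_1,\dots,\nu_d)$, so fix one.

Partition $\mathbb R^{Kd}$ into cubes of side $h$. On such a cube $Q$, the function $A_k$ is within a constant factor of its infimum $A_Q$. The linear isomorphism $a\mapsto(\nu_1'a,\dots,\nu_d'a)$ sends $Q$ into a product of $d$ cubes in $\mathbb R^K$ of side $\sqrt d\,h$. Markov's inequality, applied in each factor, shows that (A.6) holds on a fraction of $Q$ that is at most $C\{\tau/(hA_Q)\}^d$. Summing over the cubes that meet $\mathcal A$ bounds the measure by

$$
C\Big(\frac{\tau}{h^2}\Big)^d\int_{\|a\|\le C}\prod_{j\ne k}\big(h+\|a_k-a_j\|\big)^{-d}\,da .
$$

Each of the $K-1$ factors integrates to $O(\log(e/\tau))$, which proves (A.5).

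For $h\le\tau^{1/3}$, use (A.4) and $h^{2-d/2}\tau^{d/2}\le\tau^{(d+2)/3}$. For $h>\tau^{1/3}$, use (A.5) and $h^{2-2d}\tau^d\le\tau^{(d+2)/3}$. Then (A.3) is at most $C\tau^{(d+2)/3}\log^K(e/\tau)$, and $(d+2)/3=2\rho_2$. ∎

### A.3 Identification of the Shares and the Noise

The next lemma shows that a wrong parameter can fit only a small set of configurations. It does not use Assumption 3.

**Lemma 5.** Let $\theta=(r,\sigma)$ and $\tilde\theta=(\tilde r,\tilde\sigma)$ belong to $\Theta$, with $\min_kr_k\ge\gamma$. For each $\eta>0$ there is a constant $C_\eta$ such that

$$
\operatorname{Leb}\Big\{a\in\mathcal A:\min_{b\in\mathcal A}\|M(a;\theta)-M(b;\tilde\theta)\|_\infty\le\tau\Big\}\ge\eta
\quad\Longrightarrow\quad\|\theta-\tilde\theta\|_*\le C_\eta\tau .
$$

**Proof.** Constants may depend on $\eta$. As $\Theta$ is bounded, we may assume that $\tau$ is small.

*Reduction to one dimension.* Regard a moment array as a linear functional on polynomials of degree at most $2K+1$. Arrays with leading entry 1 form a commutative group under the binomial convolution $*$, and products and inverses are polynomial in the entries. In this notation $M=m*\sigma$. Put $\chi:=\sigma*\tilde\sigma^{-1}$. For each $a$ in the stated set, some $b$ satisfies

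$$
\|m(a;r)*\chi-m(b;\tilde r)\|_\infty\le C\tau .
$$

Fix any unit vector $\nu$, and let $\Lambda[P]:=\chi[P(\nu'\cdot)]$. This functional is bounded, $\Lambda[1]=1$ and $\Lambda[v]=0$. Apply Lemma 4 with $D=2K+1$, $j=1$ and tolerance $C\tau$. The set $\mathcal X$ contains the projections of all the above $a$, so $\operatorname{Leb}(\mathcal X)\ge c$.

At least half of $\mathcal X$ has $\operatorname{sep}(x)\ge c$. By integrating Lemma 4 over the other coordinates, we find such an $x$, with $z=z(x)$, for which

$$
|\Lambda[v^pR_l(v)]|\le C\tau\quad\text{for all } l\in[K],\ 0\le p\le K,\qquad R_l(v):=R_z(x_l+v). \tag{A.7}
$$

*The common divisor.* The greatest common divisor of $R_1,\dots,R_K$ has degree at most one. Suppose instead that $(v-v_1)(v-v_2)$ divides them all, with $v_1\le v_2$. Then the $K$ distinct numbers $v_1+x_l$ are all the roots of $R_z$, and they are simple. Hence $v_2>v_1$. But then $v_2+\max_lx_l$ is a further root, a contradiction.

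Let $\Phi$ map $K$-tuples of polynomials $S_l$ of degree at most $K-1$ to $\sum_lR_lS_l$. Its image contains every multiple of the common divisor of degree at most $2K-1$. Indeed, write such a multiple as $\sum_lR_lS_l$ and reduce $S_2,\dots,S_K$ modulo $R_1$, adjusting $S_1$. Comparing degrees then gives $\deg S_1\le K-1$.

The image of $\Phi$ thus has codimension at most one among polynomials of degree at most $2K-1$. The second smallest singular value of its adjoint is therefore positive. By continuity, it is at least $c$ on the compact set $\{(x,z)\in I^{2K}:\operatorname{sep}(x)\ge c\}$.

*The noise.* On polynomials of degree at most $2K-1$, consider $\Lambda_0[P]:=\Lambda[P]$ and $\Lambda_1[P]:=\Lambda[vP]$. By (A.7), $\|\Lambda_i\circ\Phi\|\le C\tau$ for $i=0,1$. Hence there are a unit functional $F$ and bounded scalars $b_0,b_1$ with $\Lambda_i=b_iF+O(\tau)$.

From $\Lambda_0[1]=1$ we get $|F[1]|\ge c$. From $\Lambda_1[1]=0$ we then get $b_1=O(\tau)$. Thus

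$$
|\Lambda[v^p]|\le C\tau,\qquad 1\le p\le2K. \tag{A.8}
$$

The constant is uniform in $\nu$, and $\Lambda[v^p]=\sum_{|\alpha|=p}\frac{p!}{\alpha!}\nu^\alpha\chi_\alpha$. It follows that $|\chi_\alpha|\le C\tau$ for $1\le|\alpha|\le2K$. Since $\sigma=\chi*\tilde\sigma$, we obtain $\|\sigma-\tilde\sigma\|_*\le C\tau$.

*The shares.* By (A.8), the pair $(x,z)$ satisfies $|\sum_kr_kx_k^p-\sum_k\tilde r_kz_k^p|\le C\tau$ for $p\le2K-1$. As $\operatorname{sep}(x)\ge c$, Lemma 1 shows that $r$ is within $C\tau$ of a permutation of $\tilde r$. Both vectors are ordered, so $\max_k|r_k-\tilde r_k|\le C\tau$. ∎

### A.4 Proofs of the Upper Bounds

**Proof of Theorem 2.** Expanding (2.2) shows that $\|\widehat M_s-M(a_s;\theta)\|_\infty\le\xi_s$, where

$$
\xi_s:=C\max_{k,\ |\alpha|\le2K+1}\Big|\frac1N\sum_i1\{g_{is}=k\}u_{is}^\alpha-r_k\sigma_\alpha\Big|,\qquad E\xi_s^2\le C/N .
$$

Condition on the whole array of memberships and noises, and write $E_0$ and $P_0$ for conditional expectation and probability. The $\xi_s$ are now fixed, and Assumption 2 continues to hold. In particular, $a_s$ has density at most $B^d$ given $\mathcal F_{(s-1)d}$. Put

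$$
\bar\tau:=2\Big(\frac1T\sum_{s\le T}\xi_s^2\Big)^{1/2}+T^{-2}.
$$

*Analysis of Step 1.* Fewer than $T/4$ past waves have $\xi_s>\bar\tau$. So $(\bar\tau,\theta)$ is feasible in Step 1, and $\widehat\theta$ satisfies (2.3) with tolerance $\bar\tau$ in at least $T/2$ waves. In at least $T/4$ waves, therefore,

$$
\min_b\|M(a_s;\theta)-M(b;\widehat\theta)\|_\infty\le2\bar\tau .
$$

Take a $T^{-2}$-net of $\Theta$ with at most $CT^C$ points. The net point closest to $\widehat\theta$ satisfies the same inequalities with $C_1\bar\tau$ in place of $2\bar\tau$.

Apply Lemma 5 with $\eta=1/(8B^d)$. If a net point $\tilde\theta$ has $\|\tilde\theta-\theta\|_*>C_\eta C_1\bar\tau$, it satisfies the inequality in wave $s$ with probability at most $1/8$ given the past. By Azuma's inequality, it does so in $T/4$ or more waves with probability at most $e^{-T/128}$. A union bound gives

$$
P_0(\mathcal G^c)\le CT^Ce^{-T/128}\le C/T,\qquad \mathcal G:=\{\|\widehat\theta-\theta\|_*\le C\bar\tau\}.
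$$

*Analysis of Step 2.* On $\mathcal G$, compare $\widehat a_s$ with the candidate $b=a_s$, replace $\widehat\theta$ by $\theta$, and convolve with $\sigma^{-1}$. For every wave this gives

$$
\|m(\widehat a_s;r)-m(a_s;r)\|_*\le\tau_s:=C(\xi_s+\bar\tau). \tag{A.9}
$$

Assumption 3 has not been used so far.

*Analysis of Step 3.* Let $h_s:=\max_k\|\widehat a_{sk}-a_{sk}\|$. On $\mathcal G$, Lemma 2, applied in both orders, yields

$$
h_s\max\{\operatorname{sep}(a_s),\operatorname{sep}(\widehat a_s)\}^{2K-2}\le C\tau_s. \tag{A.10}
$$

Write $\kappa_s:=\kappa(a_s)$ and $x_s:=\kappa_s\mu_{sd}$, and define $\widehat\kappa_s,\widehat x_s$ likewise from $\widehat a_s$. The two separations differ by at most $2h_s$. So (A.10) implies $|\widehat\kappa_s-\kappa_s|+\|\widehat x_s-x_s\|\le C\tau_s$. Consequently,

$$
\widehat H:=\frac1T\sum_{s\le T}\widehat x_s\widehat x_s'=\frac1T\sum_{s\le T}x_sx_s'+O(\bar\tau),
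$$

$$
\widehat S:=\frac1T\sum_{s\le T}\widehat x_s(\widehat\kappa_sy_{sd+1}-w'\widehat x_s)
=\frac1T\sum_{s\le T}x_s\kappa_s\varepsilon_{sd+1}+O\Big(\frac1T\sum_{s\le T}\tau_s(1+|\varepsilon_{sd+1}|)\Big).
$$

The leading term of $\widehat S$ is an average of martingale differences. Thus $E_0[\|\widehat S\|^2 1_{\mathcal G}]\le C(T^{-1}+\bar\tau^2)$.

For any unit $q\in\mathbb R^K$ and small $c$, the density bound shows that $\{\operatorname{sep}(a_s)\ge c,\ |q'\mu_{sd}|\ge c\}$ has conditional probability at least $1/2$. Hence $E_0[x_sx_s'\mid\mathcal F_{(s-1)d}]\succeq cI_K$. By Chebyshev's inequality for bounded martingale differences, $T^{-1}\sum_sx_sx_s'\succeq cI_K$ with probability at least $1-C/T$.

When this holds, $\mathcal G$ occurs and $\bar\tau$ is small, we have $\widehat H\succeq cI_K$. The first-order condition on the convex set $\mathcal W$ gives $(\widehat w-w)'\widehat H(\widehat w-w)\le(\widehat w-w)'\widehat S$, so $\|\widehat w-w\|\le C\|\widehat S\|$. In all other cases we use the boundedness of $\mathcal W$. It follows that

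$$
E_0\|\widehat w-w\|^2\le C(T^{-1}+\bar\tau^2). \tag{A.11}
$$

*Conclusion.* The error $|\widehat y^{\mathrm{MR}}-w'\mu_n|$ never exceeds $2B$. On $\mathcal G$ it is at most $B\,\omega(a_{T+1},\tau_{T+1})+\|\widehat w-w\|_1$. With $\Psi(\tau):=\int_{\mathcal A}\omega(a,\tau)^2da$, we obtain

$$
\mathcal R(\widehat y^{\mathrm{MR}})\le C\big(E\Psi(\tau_{T+1})+T^{-1}+N^{-1}\big).
$$

The function $\Psi$ is bounded and nondecreasing. Also $\tau_{T+1}\le\max\{CT^{-2},U\}$ for a random variable $U\ge N^{-1/2}$ with $EU^2\le C/N$. Theorem 1 and Jensen's inequality give

$$
E\Psi(U)\le C\ell(N)\,EU^{2\rho}\le C\ell(N)N^{-\rho}.
$$

It remains to bound $\Psi(CT^{-2})$. If $T^2\ge\sqrt N$, monotonicity gives the bound $C\ell(N)N^{-\rho}$. If $T^2<\sqrt N$ and $\rho>1/4$, Theorem 1 gives $CT^{-4\rho}\ell(T^2)\le C/T$.

In the one remaining case, $\rho=1/4$, repeat the argument with $T^{-3}$ in place of $T^{-2}$, both in $\bar\tau$ and in the mesh of the net. These quantities appear only in the proof, and the net still has polynomial size. Then $\Psi(CT^{-3})\le CT^{-3/2}\ell(T^3)\le C/T$. ∎

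**Proof of Theorem 4.** Discard old waves so that $T\le N$. Run Step 1 on the original waves and Step 2 on all waves. In chronological order, relabel each fitted configuration to minimize its largest distance from the preceding one over their shared periods. Then run Step 3 on the original waves.

On $\mathcal G$, inequality (A.9) holds for all waves. Lemma 1, applied in a faithful direction, shows that $\widehat a_s$ is within $C\tau_s/\Pi(a_s)^2$ of a permutation of $a_s$.

Let $s,s'$ be consecutive overlapping waves, and let $a^\circ$ be the configuration of their shared periods. Then $\Pi(a_s),\Pi(a_{s'})\ge\Pi(a^\circ)$ and $\operatorname{sep}(a^\circ)\ge c\Pi(a^\circ)$. If

$$
\tau_s+\tau_{s'}\le c\,\Pi(a^\circ)^3, \tag{A.12}
$$

both errors are below $\operatorname{sep}(a^\circ)/4$, and the two waves are matched correctly.

By (A.1) in dimension $d/2\ge13$, we have $P_0(\Pi(a^\circ)\le x)\le Cx^{12}$. So (A.12) fails with conditional probability at most $C(\tau_s+\tau_{s'})^4$. The stronger moment condition gives $E\tau_s^4\le C(N^{-2}+T^{-8})$. Hence all $2T$ links satisfy (A.12), except on an event of probability at most $C(N^{-1}+T^{-1})$. The loss is bounded, so this event contributes at most that order to the regret.

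On $\mathcal G$ and outside that event, the labels are correct up to one permutation common to all waves. Applying it to both the fitted signals and $\widehat w$ leaves the forecast unchanged. Then

$$
h_s\le\min\{C\tau_s/\Pi(a_s)^2,\ \operatorname{sep}(a_s)/4\}.
$$

This implies (A.10), so the argument for (A.11) applies there. Finally, $E_0\Pi(a_{T+1})^{-4}\le C$ by (A.1). The error in the current signals therefore contributes at most $CE\tau_{T+1}^2\le C(N^{-1}+T^{-1})$. ∎

### A.5 Proofs of the Lower Bounds

**Proof of Theorem 3.** In the replacement design, the earlier waves are independent of the current one. Let $P_a$ be the law of the current wave's $N$ forecast vectors and $L$ observed outcomes, given $a_{T+1}=a$. The target is $\psi(a):=\sum_kw_ka_{kd}$, where $a_{kd}$ is the last coordinate of $a_k$.

If $\operatorname{TV}(P_a,P_b)\le1/2$, the conditional regrets at $a$ and $b$ sum to at least $(\psi(a)-\psi(b))^2/4$. Suppose $a\mapsto a^\dagger$ is a volume-preserving injection from $\mathcal B\subset\mathcal A$ into $\mathcal A$, with $\operatorname{TV}(P_a,P_{a^\dagger})\le1/2$ on $\mathcal B$. Integrating gives

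$$
\mathcal R(\widehat y)\ge c\int_{\mathcal B}\big(\psi(a)-\psi(a^\dagger)\big)^2da. \tag{A.13}
$$

We bound total variation by Pinsker's inequality. The ordering of the shares is irrelevant here, so we relabel groups freely.

**Part (d).** On $\mathcal B=[-1/2,1/2]^{Kd}$, add $N^{-1/2}/2$ to every $a_{kd}$. Even with the memberships revealed, the Kullback–Leibler (KL) divergence is $1/8$. The target moves by $N^{-1/2}/2$, so (A.13) gives $c/N$ for every $w$.

Next compare $w=r$ with the vector obtained by moving weight $h=\gamma/(2\sqrt n)$ from group 2 to group 1. Both lie in $\mathcal W$. Given all signals, the laws differ only in the outcomes, with KL divergence at most $2nh^2\le1/8$. The targets differ by $h(\mu_{1n}-\mu_{2n})$. The two-point bound gives $c/n\ge c/T$. For a rule that ignores the earlier waves, replace $n$ by $d$ in the definition of $h$.

**Two close groups.** Put

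$$
\bar a:=\frac{r_1a_1+r_2a_2}{r_1+r_2},\qquad\Delta:=a_1-a_2 .
$$

A respondent from group 1 or 2 has signal $\bar a+Y\Delta$, where $Y$ is a two-valued variable with $EY=0$ and $|Y|\le1$. Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $\varphi_Y(x):=E\varphi(x-Y\Delta)$. The identity $\int\varphi(x-b_1)\varphi(x-b_2)/\varphi(x)\,dx=e^{b_1'b_2}$ gives, for bounded $\tilde Y$,

$$
\int\frac{(\varphi_Y-\varphi_{\tilde Y})^2}{\varphi}=\sum_{p\ge1}\frac{\|\Delta\|^{2p}}{p!}\,(EY^p-E\tilde Y^p)^2 .
$$

By Jensen's inequality, $\varphi_{-Y}\ge e^{-\|\Delta\|^2/2}\varphi$. Bounding KL by the $\chi^2$ divergence, we get

$$
\operatorname{KL}(\varphi_Y\,\|\,\varphi_{-Y})\le C\|\Delta\|^6,\qquad \operatorname{KL}(\varphi_Y\,\|\,\varphi)\le C\|\Delta\|^4. \tag{A.14}
$$

Mixing both densities with the same other groups does not increase KL.

**Part (a).** Since $w\ne r$ and both sum to one, we may assume $w_1r_2\ne w_2r_1$. Let $a^\dagger$ replace $\Delta$ by $-\Delta$, keeping $\bar a$ and the other groups fixed. This linear involution preserves

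$$
\mathcal B=\{a\in\mathcal A:\|\bar a\|\le1/2,\ \|\Delta\|\le h\}
$$

for $h\le1/2$. By (A.14), the KL divergence on $\mathcal B$ is at most $CNh^6+Ch^2$, where the second term comes from the outcomes. It is small for $h=cN^{-1/6}$.

The target changes by $2(w_1r_2-w_2r_1)\Delta_d/(r_1+r_2)$. So (A.13) gives $ch^{d+2}=cN^{-(d+2)/6}$. Combine this with the bound $c/N$.

**Part (b).** Let $r_1+r_2=r_3$. Let $a^\dagger$ exchange $\bar a$ and $a_3$, keeping $\Delta$ and the other groups fixed. This involution preserves

$$
\mathcal B=\{a\in\mathcal A:\|\bar a\|,\|a_3\|\le c_0,\ \|\Delta\|\le c_0N^{-1/4}\}
$$

for small $c_0$. When $\Delta=0$, the law of the forecasts is unchanged by the exchange. By (A.14) and the triangle inequality, the two laws of the $N$ forecast vectors are within total variation $Cc_0^2$ on $\mathcal B$. The outcomes add at most $Cc_0$.

The target changes by $(w_1+w_2-w_3)(\bar a_d-a_{3d})$. For small $c_0$, (A.13) gives $cN^{-d/4}$. Combine this with the bound $c/N$.

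**Part (c).** If $r_1=r_2$, then $Y$ is symmetric, and the map in part (a) leaves the law of the forecasts unchanged. We may therefore take $h$ to be a small constant. ∎

**Proof of Corollary 1.** The upper bounds are Theorem 2. For the lower bounds, take $w=(1,0,\dots,0)'$. The shares $r_k=2^{k-1}/(2^K-1)$ satisfy Assumption 3(b), and Theorem 3(a) applies to them. For $K\ge3$, the shares $r_k=2k/\{K(K+1)\}$ satisfy Assumption 3(a) and $r_1+r_2=r_3$, so Theorem 3(b) applies. Theorem 3(d) supplies the term $T^{-1}$ in both cases. ∎
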